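# CALLS VERSUS DIGITS: THE LIMITING ACCURACY OF GRADIENT ESTIMATION ON QUANTUM COMPUTERS

Claude

*Autonomous unpublished manuscript*

Abstract — **A quantum circuit makes $k$ calls to an oracle that adds to a register the value of an unknown function of $d$ variables, computed with accuracy $\eta$. We determine how accurately the circuit can find the gradient at a point. For a normalized class of smoothness $\gamma\in[2,\infty]$, $d\ge2$ and $d\eta\le1$, the minimax Euclidean error has order $(d\eta)^{1-1/s}$, where $s=\min\{\gamma,k+1\}$ and the constants depend only on $k$. This holds for adaptive circuits, with or without arbitrary additive noise that does not depend on the query point. In particular, one call cannot profit from smoothness beyond a Lipschitz gradient, which rules out an improvement suggested by Granichin. If $d\ge2k$ and the direction of rounding is unknown, the constants are polynomial in $k$. For $d=1$, $k\ge2$, exact truncation and no noise, $k+1$ is replaced by $2k+1$. Noise of any fixed positive level removes this gain.**

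Index Terms— **Quantum computing, gradient estimation, simultaneous perturbation, arbitrary noise, finite precision, lower bound, uncertainty principle.**

## I. Introduction

Simultaneous perturbation methods obtain information about all components of a gradient from one or two values of a function. Granichin [1] studies such methods under almost arbitrary noise. Following Polyak and Tsybakov [2], he uses kernels to accelerate them for smoother functions, without increasing the number of measurements per iteration.

Section VIII-B of [1] proposes to place all perturbations in superposition and to obtain the gradient from a single evaluation with $p$ binary digits. It ends with a suggestion: for a smoother function, a kernel transformation at the measurement step would probably lower the order of the error.

We show that, as a function of $p$, the error of one run cannot be lowered in this way or in any other. More generally, we find the exchange rate between calls and digits. In dimension two or more, each additional order of smoothness can be exploited only at the price of one additional call. The lower bound holds already for analytic, strongly convex functions.

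### A. Preview Example

Let $d=1$, let the third derivative of $f$ be bounded, and let $\eta=2^{-p}$. One call can multiply $|x\rangle$ by $\exp(i\tau f(x)/\eta)$ with a phase error of at most $\tau$, where $\tau$ is a small constant. Apply it to $(|h\rangle+|-h\rangle)/\sqrt2$ with $h=\eta^{1/3}$. The relative phase is
$$
\tau\,\frac{f(h)-f(-h)}{\eta}+O(\tau)=\frac{2\tau f'(0)}{\eta^{2/3}}+O(\tau).
$$
A central difference has been formed in one call. It distinguishes the hypotheses $f'(0)=\pm\pi\eta^{2/3}/(4\tau)$, although the usual one-call error is $\eta^{1/2}$.

So the suggestion is plausible, and comparing two values of the derivative cannot refute it. However, the experiment yields only one qubit. We shall prove that *estimating* $f'(0)$ with one call entails an error of order $\eta^{1/2}$.

The mechanism is as follows. After $k$ calls, the dependence of the state on $f$ is essentially a superposition of phases $\exp(i\eta^{-1}\int f\,d\nu)$, where each measure $\nu$ has $k$ atoms. If the higher Taylor coefficients are unknown, only measures with nearly equal higher moments can interfere. Their first moments then form a thin set, and the uncertainty principle limits the accuracy.

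### B. Earlier Works

Jordan [3] gave a one-call gradient algorithm and estimated its error by stationary phase. Gilyén, Arunachalam and Wiebe [4] analyzed it rigorously. They observed that it requires evaluation accuracy quadratic in the desired error $\varepsilon$, and reduced this requirement by difference formulas with logarithmically many points. Our Theorem 1 uses their method, with an analysis adapted to the Euclidean error. Applications to optimization are given in [5], and a spectral method is studied in [6].

The lower bounds of [4] and of Cornelissen [7] count queries to the phase oracle $e^{if(x)}$ and are proportional to $1/\varepsilon$. They constrain the total accumulated phase, but not the number of calls in which it is accumulated. We know of no earlier lower bound showing that a fixed number of calls requires accuracy $\eta=\varepsilon^{1+c}$, $c>0$, for analytic functions. Such a bound, with the exact exponent, is our main result.

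Moment vectors of measures with $k$ atoms appear in quantum polynomial interpolation [8], [9], where the oracle is exact and all coefficients are sought. The gain in Theorem 3 is akin to the factor two found in [8]. We also use the Fourier description of a purified oracle, as in [10], the hybrid argument [11], a large sieve argument in the manner of [12], and a semialgebraic curve argument of the kind developed in [13].

### C. Contents of This Paper

Section II defines the functions and the oracles. Section III gives the upper bound and Section IV the matching lower bound. Section V treats the exceptional scalar case. The proofs are collected in the Appendix.

## II. Problem Statement and Main Assumptions

We write $|\cdot|$ for the Euclidean norm. For a symmetric tensor $B$ of order $j$, put $\|B\|=\max_{|e|=1}|\langle B,e^{\otimes j}\rangle|$. By Banach's theorem [14], this equals its norm as a multilinear form. For $\beta\ge2$ and $\ell=\lceil\beta\rceil-1$, put
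$$
[f]_\beta=\frac1{\ell!}\sup_{x\ne y}\frac{\|\nabla^\ell f(x)-\nabla^\ell f(y)\|}{|x-y|^{\beta-\ell}}.
$$
The class $\mathcal F_\gamma$, $2\le\gamma\le\infty$, consists of the functions $f:\mathbb R^d\to\mathbb R$ with the following properties.

(F.1) $f$ is strongly convex with constant $1/4$.

(F.2) $|f(0)|\le1$ and $|\nabla f(0)|\le1$.

(F.3) $[f]_\beta\le1$ for every real $\beta$ with $2\le\beta\le\gamma$.

These functions satisfy conditions (A.1)–(A.3) of [1] with $\mu=1/4$ and $A=M=1$. Members of $\mathcal F_\infty$ are analytic. Condition (F.1) only strengthens the lower bounds; the algorithms do not use it.

A circuit chooses any finite set of query points in $\mathbb R^d$, any modulus $Q$, and any finite workspace. It alternates arbitrary unitaries with $k$ calls
$$
|x\rangle|y\rangle\mapsto|x\rangle|y+Y_n(x)\bmod Q\rangle,\qquad n=1,\dots,k,
$$
and then measures. Intermediate measurements can be deferred, so adaptive strategies are included. This is the reversible form [3] of the evaluation step of [1]. With $\eta=2^{-p}$, we consider two models of the answers.

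(O.1) *Truncation and arbitrary noise:* $Y_n(x)=\lfloor(f(x)+v_n)/\eta\rfloor$. The numbers $v_n$ are unknown and $|v_n|\le C_v$. The case $C_v=0$ is allowed.

(O.2) *Unknown rounding:* $Y_n(x)=\lfloor f(x)/\eta+\xi(x)\rfloor$. The function $\xi:\mathbb R^d\to[0,1)$ is unknown and is the same in all calls.

Model (O.2) describes an $\eta$-accurate oracle of the kind assumed in [4], [5].

*Problem statement.* Find the infimum $e_k$ of those $\varepsilon>0$ for which some circuit with $k$ calls outputs $\hat g$ satisfying
$$
\mathrm P\{|\hat g-\nabla f(0)|\le\varepsilon\}\ge2/3
$$
for all $f\in\mathcal F_\gamma$ and all admissible $v_n$ or $\xi$.

Below, $c$ and $C$ are positive absolute constants unless stated otherwise. The constants $c_k$ and $C_k$ depend only on $k$.

## III. Basic Algorithm

Put
$$
s=\min\{\gamma,k+1\},\qquad \ell=\lceil s\rceil-1\le k,\qquad h=(d\eta)^{1/s}.
$$
Let $L_n$ be the Lagrange basis polynomials for the integer nodes $-\lfloor\ell/2\rfloor,\dots,\lceil\ell/2\rceil$, and let $a_n=L_n'(0)$. The circuit has three steps.

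1. Prepare a superposition, with cosine amplitudes, over a fine grid in $[-\alpha,\alpha]^d$, where $\alpha=h/(\ell\sqrt d)$.
2. For each of the $\ell$ nonzero nodes $n$, call the oracle at $nx$ and turn its answer $Y$ into the phase $\exp(2\pi i a_nY/(100\ell))$.
3. Apply the Fourier transform on the grid, measure, and rescale the result.

**Theorem 1.** *If $d,k\ge1$ and $d\eta\le1$, then in model* (O.2)*, and in model* (O.1) *with any $C_v$,*
$$
e_k\le Ck^2(d\eta)^{1-1/s}.
$$

The proof is in Appendix A.

*Remark 1.* In this circuit the noise contributes only a global phase, so its size is irrelevant.

## IV. Lower Bound

**Theorem 2.** *If $d\ge2$, $k\ge1$ and $d\eta\le1$, then in model* (O.2)*, and in model* (O.1) *with any $C_v\ge0$,*
$$
e_k\ge c_k(d\eta)^{1-1/s},\qquad s=\min\{\gamma,k+1\}.
$$
*Moreover, if $d\ge2k$ and either* (O.2) *holds or* (O.1) *holds with $C_v\ge\eta$, then one can take $c_k=ck^{-5}$.*

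The proof occupies Appendices B–D. Taking logarithms in Theorems 1 and 2 gives the number of digits.

**Corollary.** *If $\gamma=\infty$, $d\ge2k$ and $0<\varepsilon\le1/2$, then in model* (O.2) *the least $p\ge\log_2d$ for which $e_k\le\varepsilon$ equals*
$$
\log_2d+\Big(1+\frac1k\Big)\log_2\frac1\varepsilon+O(\log(k+1)),
$$
*with an absolute constant in the remainder.*

*Remark 2.* For $k=1$ we have $e_1\asymp\sqrt{d\,2^{-p}}$ for every $\gamma$, provided $d\le2^p$. Theorem 3 extends this to $d=1$. Thus no kernel, initial state or measurement changes the order of the one-call error.

*Remark 3.* In the setting of the Corollary, let $L=\log_2(1/\varepsilon)\to\infty$ and $d\ge2L$. To work with $\log_2(d/\varepsilon)+O(\log L)$ digits, a number of calls of order $L/\log L$ is necessary and sufficient. So the logarithmic number of evaluation points in [4] cannot be replaced by a constant.

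*Remark 4.* The lower bounds use only that a call is a unitary determined by $x$ and $Y_n(x)\bmod Q$. They also cover XOR oracles, inverse calls and controlled calls.

## V. The Scalar Case

The condition $d\ge2$ cannot be dropped. In dimension one the noise also affects the answer.

**Theorem 3.** *Let $d=1$ and $\eta\le1$, and consider model* (O.1)*.*

*(a) If $C_v>0$ or $k=1$, then $e_k\asymp\eta^{1-1/\min\{\gamma,\,k+1\}}$.*

*(b) If $C_v=0$ and $k\ge2$, then $e_k\asymp\eta^{1-1/\min\{\gamma,\,2k+1\}}$.*

*The constants depend only on $k$ and $C_v$.*

The proof is in Appendix E.

*Remark 5.* For analytic functions, two noiseless calls give one partial derivative with error $O(\eta^{4/5})$. For two partial derivatives together, the best order is $\eta^{2/3}$. The faster scalar circuit uses a superposition of difference formulas with varying weights. Noise then ceases to be a global phase, which explains the difference between (a) and (b).

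## VI. Conclusion

For every fixed number of calls, the order of the best gradient error is now determined in the accuracy, the smoothness and the dimension, throughout the range $d\eta\le1$. For $d\ge2$, difference formulas combined with the Fourier transform are optimal, and they tolerate arbitrary noise at no cost in order. The dependence of the constants on $k$ remains open. We have determined it only up to polynomial factors, and only under the additional conditions of Theorem 2.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $|g|\le1$ and $T>0$. Let $\Phi$ have a known bound on its second derivatives and satisfy $|\nabla\Phi-g|\le b$ on $[-\alpha,\alpha]^d$. Suppose that on a sufficiently fine grid one can multiply $|x\rangle$ by $e^{iT\Phi(x)}$, up to a global phase and phase errors of at most $0.1$. Then one such operation gives $g$ with error $C(b+\sqrt d/(\alpha T))$, with probability at least $2/3$.*

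*Proof.* Use the grid $\{-\alpha+j\Delta:0\le j<N\}^d$ with $\Delta=2\alpha/N$, and the unit vector
$$
\phi(x)=\prod_{l=1}^d\sqrt{2/N}\cos\frac{\pi x_l}{2\alpha}.
$$
First ignore the phase errors and put $\psi=\phi e^{iT\Phi}$. Measure the Fourier frequency $\omega\in[-\pi/\Delta,\pi/\Delta)^d$ and output $\hat g=\omega/T$.

The cyclic shift along $e_l$ has eigenvalues $e^{i\Delta\omega_l}$, and $\phi$ vanishes on the boundary of the cube. Hence
$$
\begin{aligned}
\mathrm E|e^{i\Delta(\omega_l-Tg_l)}-1|^2
&=\sum_x|e^{-i\Delta Tg_l}\psi(x+\Delta e_l)-\psi(x)|^2\\
&\le\frac{\pi^2\Delta^2}{\alpha^2}+2T^2\sum_x\phi(x)^2|\Phi(x+\Delta e_l)-\Phi(x)-\Delta g_l|^2 .
\end{aligned}
$$
If $\Delta T\le\pi/2$, the angle on the left lies in $[-3\pi/2,3\pi/2]$, where $|e^{it}-1|\ge|t|/4$. Summing over $l$ gives
$$
\mathrm E|\hat g-g|^2\le16\pi^2d/(\alpha T)^2+32b^2+o(1),\qquad\Delta\to0.
$$
Markov's inequality gives the required error with probability $0.9$. The phase errors move the state by at most $0.1$ and change this probability by at most $0.2$. ∎

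If $\tau\in2\pi\mathbb Z/Q$, adding $Y$ to the state $Q^{-1/2}\sum_ye^{-i\tau y}|y\rangle$ multiplies it by $e^{i\tau Y}$. The $a_n$ are rational, so step 2 is exact for a suitable $Q$. For $n\ne0$ and $1\le j\le\ell$,
$$
|a_n|=\frac1{|n|}\binom{\ell}{\lfloor\ell/2\rfloor+n}\Big/\binom{\ell}{\lfloor\ell/2\rfloor}\le\frac1{|n|},
\qquad\sum_{m\ne0}a_mm^j=\delta_{j1}.
$$
Thus the circuit implements the operation of Lemma 1 with
$$
\Phi(x)=\sum_{n\ne0}a_nf(nx),\qquad T=\frac{2\pi}{100\ell\eta}.
$$
The phase errors are at most $2\pi/100$, and $\|\nabla^2\Phi\|\le\ell^2$.

The Taylor polynomial of $f$ of degree $\ell$ contributes exactly $\nabla f(0)$ to $\nabla\Phi$. The gradient of the remainder at a point $y$ has norm at most $\ell|y|^{s-1}$. Since $|nx|\le h$ on the cube, we may take $b=\ell^2h^{s-1}$. The error is at most $C\ell^2(h^{s-1}+d\eta/h)$, as claimed. ∎

### B. Reduction to Measures with $k$ Atoms

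**Test functions.** Fix $1\le r\le d$ and $J\ge1$. Let $\bar x$ consist of the first $r$ coordinates of $x$, and put
$$
z(x)=\bar x\,e^{-|\bar x|^2/8},\qquad F(x)=\sum_{j=1}^J\langle B_j,z(x)^{\otimes j}\rangle,\qquad\|B_j\|\le10^{-j}/4. \tag{1}
$$
Here $B_j$ is a symmetric tensor on $\mathbb R^r$. We have $|z(x)|\le2$ and $\nabla F(0)=(B_1,0)$.

At a complex point with $\bar x=x'+ix''$ and $|x''|\le2$, the analytic continuation of $z$ satisfies
$$
|z|^2\le(|x'|^2+4)e^{1-|x'|^2/4}\le4e.
$$
So $|\mathrm{Re}\,z|+|\mathrm{Im}\,z|\le5$ and $|F|\le1/4$ there. Cauchy's inequality gives $\|\nabla^jF\|\le j!\,2^{-j}/4$ on $\mathbb R^d$. Consequently, for every $\beta\ge2$ and $\ell=\lceil\beta\rceil-1$,
$$
[F]_\beta\le\tfrac14\max\{2^{1-\ell},(\ell+1)2^{-\ell-1}\}\le\tfrac14 .
$$
Thus $|x|^2/4+F(x)+\mathrm{const}$ belongs to $\mathcal F_\infty$ whenever the constant lies in $[-1,1]$.

Let $f_0$ be a known function, let $\eta\le U\le1$, and let $u\in\mathbb R^k$ be unknown with $|u|\le U$. Suppose that call $n$ returns
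$$
\big\lfloor(f_0(x)+F(x)+u_{\iota(n)})/\eta+\xi(x)\big\rfloor .
$$
We use three schemes.

(S1) $\iota(n)=1$, $\xi=0$ and $U=1$. The shift is the constant term of $f$, so this scheme is available in both models.

(S2) $\iota(n)=n$ and $\xi=0$. The shifts are the noises in (O.1), with $U\le C_v$.

(S3) As (S1), but $\xi$ is unknown. This is model (O.2).

For $\nu=\sum_{n=1}^kt_n\delta_{z_n}$ write $m_j(\nu)=\sum_nt_nz_n^{\otimes j}$. Put $\rho=r\eta$, and let $Z$ be a standard Gaussian vector in $\mathbb R^r$.

**Lemma 2.** *Suppose that in one of these schemes a circuit finds $B_1$ within $\varepsilon$, with probability at least $2/3$, for all admissible parameters. Then there is a nonempty family $\mathcal N$ of measures $\nu$, with $|z_n|\le2$ and $\sum|t_n|\le W$, having the following properties. Here $W\ge1$ depends only on $k$ and the scheme, and $W\le Ck^4$ in* (S2) *and* (S3)*.*

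*(i) For $\nu,\nu'\in\mathcal N$ and $2\le j\le J$, $\ \|m_j(\nu)-m_j(\nu')\|\le50\cdot20^j\rho$.*

*(ii) In* (S2)*, the weight vectors satisfy $|t-t'|\le25k\eta/U$.*

*(iii) The closed $500\rho$-neighborhood $S$ of $\{m_1(\nu):\nu\in\mathcal N\}$ satisfies*
$$
\sup_y\mathrm P\{y+\lambda Z\in S\}\ge\tfrac12\exp(-\lambda^2\varepsilon^2/\eta^2)\quad\text{for all }\lambda>0. \tag{2}
$$

*Proof. Step 1: purification.* Let $G_j$ be independent standard Gaussian symmetric tensors, with respect to the Frobenius inner product. For unit vectors,
$$
|e^{\otimes j}-e'^{\otimes j}|^2=2-2\langle e,e'\rangle^j\le j|e-e'|^2.
$$
The Sudakov–Fernique comparison [15] therefore gives $\mathrm E\max_e\langle G_j,e^{\otimes j}\rangle\le\sqrt{jr}$. Gaussian concentration gives $\mathrm P\{\|G_j\|>5\sqrt{jr}\}\le2e^{-8j}$. Let $G_0$ be an independent standard Gaussian vector in $\mathbb R^k$. Outside an event of probability less than $1/400$,
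$$
|G_0|\le5\sqrt k,\qquad\|G_j\|\le5\sqrt{jr}\quad(1\le j\le J). \tag{3}
$$

Let $\phi(a)^2$, with $\phi>0$, be the density of $a=(B_1,\dots,B_J,u)$ when
$$
B_j=\frac{G_j}{20\cdot10^j\sqrt{jr}},\qquad u=\frac{UG_0}{5\sqrt k}.
$$
On the event (3) these parameters are admissible.

Let $\psi_a$ be the final state of the circuit and put $\Psi(a)=\phi(a)\psi_a$. This is a unit vector in a vector-valued $L^2$ space. Let $\Pi$ project onto the pairs of a parameter $a$ and an outcome $o$ whose estimate satisfies $|\hat g_o-B_1|\le\varepsilon$. Then $\|\Pi\Psi\|^2\ge\frac23\cdot\frac{399}{400}$, so $\|\Pi\Psi\|>0.81$.

Take unitary Fourier transforms with the characters $e^{i\langle\omega,a\rangle/\eta}$. A Gaussian coordinate of $\phi^2$ with standard deviation $\sigma$ becomes a Gaussian coordinate of $|\hat\phi|^2$ with standard deviation $\eta/(2\sigma)$. By (3) and $2j\le2^j$, all but $1/400$ of the mass of $|\hat\phi|^2$ lies in
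$$
\Omega=\{\omega:\ \|\omega_j\|\le25\cdot20^j\rho\ \ (1\le j\le J),\ \ |\omega_0|\le12.5\,k\eta/U\}.
$$
Here $\omega_0$ is dual to $u$. Let $\phi_0$ be the part of $\phi$ with spectrum in $\Omega$. Replacing $\phi$ by $\phi_0$ changes $\Psi$ by at most $1/20$.

*Step 2: smoothing the calls.* Let $V(y)$ be the operator that adds $\lfloor y\rfloor$ modulo $Q$. Let $X$ have density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathrm E|X|<\infty$.

Define $V_N(y)=\mathrm E\,V(y-X/N)$. This is a contraction for each $y$, and a trigonometric polynomial in $y$ with frequencies in $[-N,N]$. Also
$$
\|V(y)-V_N(y)\|\le2q_N(y),\qquad q_N(y)=\mathrm P\{\lfloor y-X/N\rfloor\ne\lfloor y\rfloor\}.
$$
The function $q_N$ has period one, and $\int_0^1q_N\le\mathrm E|X|/N$.

Start from $\phi_0$ and replace $V$ by $V_{N_n}$ in call $n$. Denote the final vector by $\tilde\Psi$; its norm is at most one. The unitaries between calls do not depend on $a$. At a query point $x$, call $n$ shifts the spectrum by vectors
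$$
t\,\big(z(x),\dots,z(x)^{\otimes J},e_{\iota(n)}\big),\qquad|t|\le N_n.
$$
Therefore, with $W=\sum N_n$, the spectrum of $\tilde\Psi$ lies in
$$
\Omega+\Big\{\Big(m_1(\nu),\dots,m_J(\nu),\sum_nt_ne_{\iota(n)}\Big):\ |z_n|\le2,\ \sum|t_n|\le W\Big\}. \tag{4}
$$
We now choose the $N_n$ so that smoothing changes the final vector by at most $1/20$.

In (S1) and (S2), telescope the difference so that the calls before the $n$th are smoothed and those after it are exact. Fix a query point and all parameters except $y=u_{\iota(n)}/\eta$. The corresponding component $\chi(y)$ of the vector entering call $n$ has frequencies in $[-K_n,K_n]$, where
$$
K_n=13k\ \text{ in (S2)},\qquad K_n=13k+\sum_{l<n}N_l\ \text{ in (S1)}.
$$
By Plancherel's theorem,
$$
\sum_{m\in\mathbb Z}\max_{[m,m+1]}\|\chi\|^2\le\int\big(\|\chi\|^2+2\|\chi\|\,\|\chi'\|\big)\le(1+2K_n)\int\|\chi\|^2 .
$$
Summing over query points and integrating over the other parameters, we see that the $n$th term has squared norm at most $4(1+2K_n)\mathrm E|X|/N_n$. It suffices to take $N_n=Ck^2K_n$. In (S2) this gives $W\le Ck^4$.

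In (S3), take $N_n=N$ and let the $\xi(x)$ be independent and uniform on $[0,1)$. Fix $a$. Call $x$ *bad* if the argument of the floor function at $x$ is within $\kappa$ of an integer. This event has probability $2\kappa$.

Define $\xi'$ by resampling $\xi$ at each bad point, conditionally on the point not being bad. Then $\xi'$ is independent of the set of bad points. So each query of the exact run with $\xi'$ puts expected squared amplitude $2\kappa$ on that set. At the other points $\xi'=\xi$ and $q_N\le\mathrm E|X|/(N\kappa)$.

Compare both the exact and the smoothed run with $\xi$ to the exact run with $\xi'$. By telescoping, the root mean square distance between the first two final states is at most
$$
k\big(4\sqrt{2\kappa}+2\mathrm E|X|/(N\kappa)\big).
$$
This is at most $1/20$ for $\kappa=c/k^2$ and $N=Ck^3$. Integrate its square against $|\phi_0|^2$ and fix one $\xi$ for which the error is at most $1/20$. Step 1 holds for every $\xi$, and again $W\le Ck^4$.

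In all three schemes we obtain $\|\Pi\tilde\Psi\|^2>0.71^2>1/2$.

*Step 3: uncertainty.* Take the Fourier transform in all variables except $B_1$. It commutes with $\Pi$. By Fubini's theorem, there are an outcome $o$ and frequencies $\omega_2,\dots,\omega_J,\omega_0$ such that the corresponding scalar function $\chi(B_1)$ is nonzero, has its spectrum in the corresponding section of (4), and satisfies
$$
\int_{|B_1-\hat g_o|\le\varepsilon}|\chi|^2\ge\tfrac12\|\chi\|_2^2 .
$$
Let $\mathcal N$ consist of the measures in (4) for which
$$
\|m_j(\nu)-\omega_j\|\le25\cdot20^j\rho\quad(2\le j\le J),\qquad\Big|\sum_nt_ne_{\iota(n)}-\omega_0\Big|\le12.5\,k\eta/U.
$$
Then (i) and (ii) hold, and $\hat\chi$ is supported in $S$. In particular, $\mathcal N$ is nonempty.

Multiply $\chi$ by
$$
\exp\big(-\lambda^2|B_1-\hat g_o|^2/(2\eta^2)\big)=\mathrm E\,e^{-i\langle\lambda Z,B_1-\hat g_o\rangle/\eta}.
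$$
The Plancherel and Cauchy–Schwarz inequalities give
$$
\tfrac12e^{-\lambda^2\varepsilon^2/\eta^2}\|\chi\|_2^2
\le\int\big(\mathrm E|\hat\chi(y+\lambda Z)|\big)^2dy
\le\sup_y\mathrm P\{y+\lambda Z\in S\}\,\|\chi\|_2^2 .
$$
This proves (2). ∎

We record a consequence. Suppose that the projection of $S$ onto some subspace of dimension $n\ge1$ lies in a ball of radius $\Lambda$. That ball has volume at most $(2\pi e/n)^{n/2}\Lambda^n$. Bound the Gaussian density by its maximum and take $\lambda=\sqrt n\,\eta/\varepsilon$ in (2). This gives $\frac12e^{-n}\le(\sqrt e\,\Lambda\varepsilon/(n\eta))^n$, and hence
$$
\varepsilon\ge\frac{n\eta}{9\Lambda}. \tag{5}
$$

### C. Two Lemmas on Moments

**Lemma 3.** *Let $\sigma=\sum_{l=1}^Kt_l\delta_{z_l}$ be a measure on $\mathbb R$ with $\sum|t_l|\le W$. For every $h>0$,*
$$
|m_1(\sigma)|\le(K+1)Wh+\sum_{j=2}^{K+1}h^{1-j}|m_j(\sigma)| .
$$
*In particular, if $\rho\le1\le W$ and $|m_j(\sigma)|\le50\cdot20^j\rho$ for $2\le j\le K+1$, then $|m_1(\sigma)|\le CKW\rho^{1/(K+1)}$.*

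*Proof.* Put $b=(K+1)h$ and
$$
R(z)=\prod_{l=1}^K\frac{z-z_l}{ib-z_l},\qquad q(z)=\frac{1+(iz/b)R(z)}{1+iz/b}.
$$
The numerator vanishes at $z=ib$, so $q$ is a polynomial of degree at most $K$. It satisfies $q(0)=1$ and $|z_lq(z_l)|\le b$.

In the variable $z/b$, each factor of $R$ has coefficients of modulus at most one. Expanding $(1+iz/b)^{-1}$, we find that the coefficient of $z^n$ in $q$, $n\ge1$, has modulus at most
$$
b^{-n}\Big(1+\sum_{l<n}\binom Kl\Big)\le b^{-n}(K+1)^n=h^{-n}.
$$
Integrating $zq(z)$ against $\sigma$ proves the first assertion. For the second, take $h=40\rho^{1/(K+1)}$. The $j$th term of the sum is then at most $50h2^{-j}$. ∎

The next lemma says that an approximate differentiation formula in the plane, with bounded weights, must place most of its nodes along the direction of differentiation. It is a stable form of a phenomenon of Cayley–Bacharach type.

**Lemma 4.** *For every $k\ge1$ and $W,\delta>0$ there is $\kappa>0$ with the following property. Let $\sigma=\sum_{l=1}^{2k}t_l\delta_{z_l}$ be a measure on $\mathbb R^2$ with*
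$$
\sum|t_l|\le W,\qquad|m_1(\sigma)|=1,\qquad\|m_j(\sigma)\|\le\kappa\quad(2\le j\le k+1).
$$
*Then at least $k+1$ indices satisfy $z_l\ne0$ and $\mathrm{dist}(m_1(\sigma),\mathbb Rz_l)\le\delta$.*

*Proof.* Consider a sequence of measures with $2k$ labeled atoms and bounded weights, such that $m_1\to w\ne0$ and $m_j\to0$ for $2\le j\le k+1$. Pass to a subsequence along which each $z_l$ either tends to zero, or stays away from zero while the line $\mathbb Rz_l$ converges. The points may tend to infinity. Group the indices of the second kind into classes according to their limit lines.

It suffices to prove that the class of $\mathbb Rw$ has at least $k+1$ members, since a sequence of counterexamples with $\kappa\to0$ would contradict this.

First we show that *some* class has at least $k+1$ members. Otherwise, list the indices of the second kind class by class, and pair the $l$th with the $(l+k)$th whenever the latter exists. This gives at most $k$ groups, each a singleton or a pair from different classes. For each group, the equations $\langle\zeta,z_l\rangle=1$ have a solution $\zeta$ that stays bounded along the sequence.

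Let $q$ be the product of the factors $1-\langle\zeta,z\rangle$. It has degree at most $k$, bounded coefficients, and $q(0)=1$. The moment conditions give $\int zq(z)\,d\sigma\to w$. But only atoms tending to zero contribute to this integral, so it tends to zero. This is a contradiction. Let $E$ be the limit line of a class with at least $k+1$ members.

We prove $E=\mathbb Rw$ by induction on $k$. Put
$$
H=\min_{|e|=1}\max_l|\langle e,z_l\rangle| .
$$
Suppose that $H\to0$ along a subsequence, and let $e$ be a limit of the minimizing vectors. Then $E$ is orthogonal to $e$. So is $w$, because the weights are bounded. Hence $E=\mathbb Rw$.

Otherwise $H$ stays away from zero. After passing to a subsequence and relabeling, the pair $z_1,z_2$ maximizes $|\det(z_l,z_m)|$. By Cramer's rule, every $z_l$ is a combination of $z_1,z_2$ with coefficients in $[-1,1]$. The solution of $\langle\zeta,z_1\rangle=\langle\zeta,z_2\rangle=1$ therefore satisfies $|\langle\zeta,z_l\rangle|\le2$ for all $l$, and $|\zeta|\le2/H$.

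The measure $(1-\langle\zeta,z\rangle)\sigma$ has $2k-2$ atoms and bounded weights. Its first moment tends to $w$, and its moments of orders $2,\dots,k$ tend to zero. For $k=1$ this is impossible. For $k\ge2$, the induction hypothesis gives $k$ indices with limit line $\mathbb Rw$. Since $k+(k+1)>2k$, one of them belongs to the class of $E$. ∎

### D. Proof of Theorem 2

We use (S1) in general. For the assertion with $c_k=ck^{-5}$, we use (S3), or (S2) with $U=\eta$.

*Finite smoothness.* Let $\gamma<\infty$ and $h=(d\eta)^{1/\gamma}\le1$. Take $r=d$ and $J=1$ in (1). The functions
$$
|x|^2/4+h^\gamma F(x/h)+\mathrm{const},\qquad|\mathrm{const}|\le1,
$$
belong to $\mathcal F_\gamma$, because $[h^\gamma F(\cdot/h)]_\beta\le h^{\gamma-\beta}/4$.

Divide the argument by $h$, and divide the values and shifts by $h^\gamma$. We are in the setting of Lemma 2 with accuracy $\eta'=1/d$, error $\varepsilon'=\varepsilon h^{1-\gamma}$ and $\rho=1$. In (S2), the choice $U=\eta'$ corresponds to $|v_n|\le\eta$. The set $S$ lies in a ball of radius $2W+500$. By (5) with $n=d$,
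$$
\varepsilon\ge cW^{-1}(d\eta)^{1-1/\gamma}. \tag{6}
$$
This holds for every $d\ge1$ and settles the case $\gamma\le k+1$. Since $\mathcal F_\infty\subset\mathcal F_\gamma$, it remains to treat $\mathcal F_\infty$. Take $f_0=|x|^2/4$ and $J=k+1$.

*The case $d\ge2k$.* Take $r=d$, so that $\rho=d\eta$. Fix $\nu\in\mathcal N$, and let $E$ be the orthogonal complement of the span of its atoms. Then $\dim E\ge d/2$.

For a unit vector $e\in E$ and any $\nu'\in\mathcal N$, take the image of $\nu'$ under $z\mapsto\langle e,z\rangle$. It has $k$ atoms, and its $j$th moment equals
$$
\langle m_j(\nu')-m_j(\nu),e^{\otimes j}\rangle ,
$$
because the atoms of $\nu$ are orthogonal to $e$. By Lemma 2(i) and Lemma 3,
$$
|\langle e,m_1(\nu')\rangle|\le CkW\rho^{1/(k+1)}.
$$
Thus the projection of $S$ onto $E$ lies in a ball of radius $CkW\rho^{1/(k+1)}$. Now (5) gives
$$
\varepsilon\ge\frac c{kW}(d\eta)^{k/(k+1)} .
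$$
When $W\le Ck^4$, this and (6) give the constant $ck^{-5}$.

*The case $2\le d<2k$.* Take $r=2$, $h=\rho^{1/(k+1)}$ and $\delta=1/(100k)$. For $\nu\in\mathcal N$, let $\mathcal L_\nu$ be a union of $k$ lines through the origin that contains its atoms. We claim that there is $R\ge1$, depending only on $k$, such that for all $\nu,\nu'\in\mathcal N$ the vector $w=m_1(\nu')-m_1(\nu)$ satisfies
$$
\mathrm{dist}(w,\mathcal L_\nu)\le\delta|w|+Rh. \tag{7}
$$
This is trivial if $|w|\le Rh$. Otherwise divide the positions of all atoms of $\nu'-\nu$ by $|w|$. The moments of orders $2,\dots,k+1$ of the resulting measure have norms at most $50\cdot20^{k+1}/R^2$. For large $R$, Lemma 4 applies, with $2W$ in place of $W$. At least one of the $k+1$ indices it provides belongs to $\nu$, which proves (7).

Put $\lambda=(R+1000)h/\delta$. Suppose that the disc with center $y$ and radius $4\lambda$ meets $S$. Choose $\nu$ with $m_1(\nu)$ within $500\rho$ of the disc. Every point of $S$ in the disc is within $500\rho$ of some $m_1(\nu')$, and then $|w|\le9\lambda$. By (7), these points are covered by $k$ strips of half-width $10\delta\lambda$. Hence, for every $y$,
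$$
\mathrm P\{y+\lambda Z\in S\}\le e^{-8}+\frac{20k\delta}{\sqrt{2\pi}}<0.1 .
$$
Inequality (2) forces $\varepsilon\ge\eta/\lambda\ge c_k\eta^{k/(k+1)}$. Since $d<2k$, the theorem follows. ∎

### E. Proof of Theorem 3

*Upper bounds.* Part (a) is covered by Theorem 1. For (b), choose a monic polynomial $P$ of degree $k\ge2$ whose roots are real, distinct and nonzero, and sum to zero. For $|y|\le\alpha$, with $\alpha=\alpha(k)$ small, the roots $w_n(y)$ of $P-y$ remain real, distinct and nonzero. Put
$$
z_n(y)=\frac1{w_n(y)},\qquad t_n(y)=\frac{w_n(y)^{2k}}{P'(w_n(y))}.
$$
By partial fractions, for $0\le j\le2k$ the sum $\sum_nt_nz_n^j$ is the coefficient of $w^{j-2k-1}$ in the expansion of $1/(P(w)-y)$ at infinity. Since $P(P-y)=w^{2k}(1+O(w^{-2}))$,
$$
\frac1{P-y}-\frac1P=yw^{-2k}+O(w^{-2k-2}).
$$
So the first moment changes by exactly $y$, while the moments of orders $0,2,\dots,2k$ do not depend on $y$.

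Let $s=\min\{\gamma,2k+1\}$ and $h=\eta^{1/s}$. Taylor's formula gives
$$
\sum_nt_n(y)f(hz_n(y))=\mathrm{const}+yhf'(0)+O_k(\eta).
$$
Prepare a superposition over $y$, and make call $n$ at $hz_n(y)$. Controlled on $y$, prepare the answer register with the phase multiplier in $2\pi\mathbb Z/Q$ nearest to $\tau t_n(y)$. Undo this preparation after the call.

The answers are bounded by $C_k/\eta$. Up to a global phase, the total phase is therefore $\tau hyf'(0)/\eta$, with error at most $C_k\tau+C_k/(Q\eta)$. Choose $\tau=\tau(k)$ small and $Q$ large. Lemma 1, with $\Phi(y)=yf'(0)$, $b=0$ and $T=\tau h/\eta$, gives the error $C_k\eta^{1-1/s}$.

*Lower bound in (b).* By (6), it suffices to treat $\mathcal F_\infty$. Use (S1) with $r=1$ and $J=2k+1$. The difference of two members of $\mathcal N$ has $2k$ atoms. Lemma 3 gives $\operatorname{diam}S\le C_k\eta^{1/(2k+1)}$, and (5) yields
$$
\varepsilon\ge c_k\eta^{2k/(2k+1)}. \tag{8}
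$$
This bound holds for every $C_v$.

*Lower bound in (a).* Again it suffices to treat $\mathcal F_\infty$. Use (S2) with $r=1$, $J=k+1$ and $U=\min\{C_v,1\}$. For $k=1$, the schemes (S1) and (S2) coincide, and we take $U=1$. From now on, constants may depend on $k$ and $U$. If $\eta>U$, the assertion follows from (8), so assume $\eta\le U$.

Fix $\nu^0\in\mathcal N$, with weights $t^0$, and write $M_j(z)=\sum_nt_n^0z_n^j$. By Lemma 2(ii), replacing the weights of any member of $\mathcal N$ by $t^0$ changes its moments of orders at most $k+1$ by at most $C\eta$. So $S$ lies in the $C\eta$-neighborhood of
$$
\Sigma=\big\{M_1(z):\ z\in[-2,2]^k,\ |M_j(z)-m_j(\nu^0)|\le C\eta\ \ (2\le j\le k+1)\big\}.
$$
Put $h=\eta^{1/(k+1)}$. We use three standard facts [16]: a semialgebraic family admits a semialgebraic selection; a semialgebraic function of one variable is piecewise $C^1$ and monotone; and the number of pieces is bounded uniformly in the parameters of the family. Here the parameters are $t^0$, the $m_j(\nu^0)$, $C\eta$ and $h$.

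It follows that $\Sigma$ is a union of at most $C_k$ points and open intervals. On each interval $I$ there is a $C^1$ feasible curve $z(y)$ with $M_1(z(y))=y$, along which every $z_n$ and every $M_j$ is monotone. Moreover, for each $n$, either $|z_n|>h$ throughout $I$ or $|z_n|\le h$ throughout $I$.

For fixed $y$, put
$$
q(x)=\prod_{|z_n|>h}(1-x/z_n)=\sum_{j=0}^kq_jx^j .
$$
Then $q_0=1$ and $|q_j|\le2^kh^{-k}$. Also $|q(z_n)|\le2^k$ when $|z_n|\le h$, and $q(z_n)=0$ otherwise. Differentiation of the moments along the curve gives
$$
1+\sum_{j=1}^k\frac{q_j}{j+1}\frac{dM_{j+1}}{dy}=\sum_{|z_n|\le h}t_n^0\,q(z_n)\frac{dz_n}{dy}.
$$
By monotonicity, each $M_{j+1}$ has variation at most $2C\eta$ on $I$, and each $z_n$ on the right has variation at most $2h$. Taking absolute values and integrating, we obtain
$$
|I|\le C(\eta h^{-k}+h)\le Ch.
$$
Therefore $S$ has Lebesgue measure at most $Ch$. With $\lambda=\eta/\varepsilon$, inequality (2) gives $1/(2e)\le Ch\varepsilon/\eta$. Hence $\varepsilon\ge c\eta^{k/(k+1)}$. ∎
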